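# Probabilistic Analysis of the Two-Dimensional Total Variation Flow: Pointwise Adaptivity and Edge Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total variation flow started from an $N\times N$ image in additive Gaussian noise of level $\sigma$. Both the isotropic equation and its pixel-grid version are covered. Fix a window of radius $R$ and a time $t\ge C\sigma\log(2+R)$. We prove that, except with probability $e^{-ct^2/\sigma^2}$, the solution near the center of the window lies within $Ct/R$ of the range of the clean image over the window. In white noise this is optimal up to the constants, even for an estimator designed for that window. Consequently, thresholding the flow midway between two intensity levels locates edges of contrast $d$ and arbitrary shape to within $O((\sigma/d)\sqrt{\log N})$ pixels when $2/\sqrt{\log N}\le\sigma/d\le e^{\sqrt{\log N}}$. This is the minimax order. The flow also restores piecewise Hölder images, of exponent at most one, at the minimax rate up to a logarithm. Finally, on a straight edge of high contrast, the grid flow is polynomially less accurate than ideally tuned total variation minimization.

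## ■ 1 Introduction.

Nonlinear diffusions are used to remove noise from images without destroying edges, yet their theory is mostly deterministic. Pollak [16, Chapter 4] asked whether they solve statistical problems, and whether their errors can be quantified under a noise model. He gave an answer for one-dimensional signals and the diffusion driven by the signum function, now known as the total variation flow. Its level crossings are maximum likelihood change locations, and he bounded the probability that they miss a change by a given distance. For images he offered conjectures and experiments. Arias-Castro and Donoho [3] later singled out the decision-theoretic analysis of such equations as a challenge. We address two questions about the flow in two dimensions:

> *How large is its error at a given point of a given image?* (\*)
>
> *Does it find edges as accurately as the best possible detector?* (\*\*)

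In one dimension the flow coincides with total variation minimization [17, 20], and can be analyzed through it. That estimator [18] is well understood in two dimensions also. Risk bounds are proved in [7, 11, 19], a pointwise representation in [6], and elementwise error bounds in [22]. However, the equivalence fails beyond one dimension [12], and these results rest on an optimality property which the flow does not have. We know of no earlier answer to (\*) or (\*\*).

Section 3 answers (\*). After a time logarithmic in the size of a window, the flow is as accurate, up to constants, as the sample mean over that window. A single stopping time of order $\sigma\log N$ therefore serves all windows at all locations. This kind of adaptivity is usually obtained by explicitly selecting a window for each point [15].

Section 4 answers (\*\*) affirmatively, up to a constant factor, for white Gaussian noise and the range of contrasts stated in the abstract. It also treats two arbitrary pixel distributions, and the restoration of piecewise smooth images.

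The two estimates behind these results are proved in Section 5. One is deterministic, and turns a bound on the energy of a disturbance into a pointwise bound. The other says that the flow removes the energy of noise exponentially fast. Section 6 shows that the flow and the minimizer can have different rates of convergence, and states what remains open.

## ■ 2 Background and Notation.

Let $\Omega=(0,N)^2$, where $N\ge2$ is an integer. Its unit squares are the *pixels*. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. Distances between points are measured in the maximum norm. The *window* of radius $R$ at $x\in\Omega$ is
$$Q_R(x)=\{x'\in\Omega:\operatorname{dist}(x,x')<R\}.$$
Pointwise statements about functions hold almost everywhere. The letters $c,C$ denote positive absolute constants which may change from line to line.

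Fix a norm $|\cdot|$ on $\mathbb R^2$ lying between the Euclidean norm and twice the Euclidean norm. Spatial gradients are measured in this norm. Let $J(u)=\int_\Omega|Du|$ if $u$ has bounded variation, and $J(u)=\infty$ otherwise. The *total variation flow* $u(t)=S_ty$ is the solution of
$$-\dot u(t)\in\partial J(u(t)),\qquad u(0)=y. \tag{2.1}$$
It exists and is unique for every $y\in L^2(\Omega)$. It is continuous for $t\ge0$ and locally Lipschitz for $t>0$ [2, 5]. The map $S_t$ is odd, commutes with adding constants, and satisfies
$$\|S_ty-S_ty'\|\le\|y-y'\|,\qquad \frac{d}{dt}\|S_ty\|^2=-2J(S_ty). \tag{2.2}$$
Every $p\in\partial J(u)$ satisfies $|\langle p,v\rangle|\le J(v)$ for all $v$.

**Example 2.1.** *Two diffusions.* The Euclidean norm gives $u_t=\operatorname{div}(Du/|Du|)$ with Neumann boundary conditions. The $\ell^1$ norm, with data constant on pixels, gives the *grid flow*
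$$\dot u_i=\sum_{j\sim i}z_{ij},\qquad z_{ij}=-z_{ji}\in\operatorname{sgn}(u_j-u_i), \tag{2.3}$$
where $j\sim i$ means that the pixels share a side, and $\operatorname{sgn}(0)=[-1,1]$. To see this, note that averaging over pixels does not increase the $\ell^1$ variation. A subgradient of $\sum_{i\sim j}|u_i-u_j|$ is thus a subgradient of $J$.

Equation (2.3) is the signum diffusion of [16] on a square grid. It allows a flat region to split. The two-dimensional algorithms of [16] forbid splitting, and we make no claim about them. ■

We use the coarea formula and three other standard facts [1].

- As measures, $|D(u\wedge v)|+|D(u\vee v)|\le|Du|+|Dv|$.
- If a rectangle $P$ has sides between $\ell$ and $2\ell$, and $v_P$ is the mean of $v$ over $P$, then
$$\int_P|v-v_P|\le C\ell\int_P|Dv|. \tag{2.4}$$
- There is an absolute constant $C_S$ such that, if $v$ vanishes on at least half of $\Omega$, then
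$$\|v\|\le C_SJ(v). \tag{2.5}$$

**Definition 2.1.** A **noise of level $\sigma$** is a random function $H(g)$, where $g$ is a standard Gaussian vector in some $\mathbb R^m$, and $H:\mathbb R^m\to L^2(\Omega)$ is odd and $\sigma$-Lipschitz. It is a **pixel noise** if it is constant on each pixel. ■

White Gaussian noise of variance $\sigma^2$ per pixel is an example. So is any centered Gaussian pixel vector with covariance at most $\sigma^2I$. If $\eta$ is a noise of level $\sigma$, then so are $\eta\mathbf 1_Q$ and $S_t\eta$.

For a $\sigma$-Lipschitz function $G:\mathbb R^m\to\mathbb R$, the Gaussian Poincaré and concentration inequalities [4] state that
$$\operatorname{Var}G(g)\le \mathbb E\sum_k(\partial_kG(g))^2,\qquad \Pr\big(G(g)\ge\mathbb EG(g)+\lambda\big)\le e^{-\lambda^2/2\sigma^2}\quad(\lambda\ge0). \tag{2.6}$$
In particular, each value of a pixel noise has mean zero, variance at most $\sigma^2$, and Gaussian tails.

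**Definition 2.2.** Let $E$ be a nonempty proper measurable subset of $\Omega$, and let $\partial E$ be its boundary in $\Omega$. The **localization error** $\operatorname{err}(\hat E,E)$ of a set $\hat E$ is the essential supremum of $\operatorname{dist}(x,\partial E)$ over the misclassified points $x\in\hat E\triangle E$. It is zero if these points form a null set. ■

## ■ 3 The Flow as a Local Estimator.

Our first statement concerns an arbitrary disturbance $\eta$. If the flow makes $\eta$ small in $L^2$ when no image is present, then $\eta$ does little pointwise harm to any image.

**Proposition 3.1.** *There are absolute constants $a,A>0$ and $\kappa\in(0,1/8]$ with the following property. Let $y,\eta\in L^2(\Omega)$, $s\in\mathbb R$, $t>0$, $x\in\Omega$ and $0<R\le N$. If*
$$\|S_{t/2}\eta\|\le at\qquad\text{and}\qquad\|(y-\eta-s)_+\|_{Q_R(x)}\le at,$$
*then $S_ty\le s+At/R$ on $Q_{\kappa R}(x)$.*

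The proof is in Subsection 5.1. Nothing is assumed about the size of $y$ outside the window. The constants $a,A,\kappa$ are fixed from now on.

**Proposition 3.2.** *If $\eta$ is a noise of level $\sigma$, then for all $t\ge0$,*
$$\mathbb E\|S_t\eta\|^2\le e^{-ct/\sigma}\,\mathbb E\|\eta\|^2+C\sigma^2.$$

The proof is in Subsection 5.2. For comparison, the heat equation reduces the energy of planar white noise only by a factor of order $1/t$. Together, the two propositions give our main result.

**Theorem 3.3.** *Let $\xi$ be a pixel noise of level $\sigma$. Let $x\in\Omega$, $0<R\le N$ and $\tau\ge C_0\sigma\log(2+R)$, where $C_0$ is a sufficiently large absolute constant. With probability at least $1-e^{-c\tau^2/\sigma^2}$, the following hold simultaneously for all $\theta\in L^2(\Omega)$, $s\in\mathbb R$ and $t\ge\tau$:*
$$\begin{aligned}
\|(\theta-s)_+\|_{Q_R(x)}\le at&\quad\Longrightarrow\quad S_t(\theta+\xi)\le s+At/R\ \text{ on }Q_{\kappa R}(x),\\
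\|(s-\theta)_+\|_{Q_R(x)}\le at&\quad\Longrightarrow\quad S_t(\theta+\xi)\ge s-At/R\ \text{ on }Q_{\kappa R}(x).
\end{aligned}$$

**Proof.** Put $\eta=\xi\mathbf 1_{Q_R(x)}$, so that $\mathbb E\|\eta\|^2\le4\sigma^2R^2$. For large $C_0$, Proposition 3.2 gives
$$\mathbb E\|S_{\tau/2}\eta\|\le C\sigma\le a\tau/2.$$
The norm $\|S_{\tau/2}\eta\|$ is a $\sigma$-Lipschitz function of $g$. By (2.6), the event
$$\|S_{\tau/2}\eta\|\le a\tau \tag{3.1}$$
fails with probability at most $e^{-a^2\tau^2/8\sigma^2}$.

On this event, (2.2) gives $\|S_{t/2}\eta\|\le at$ for every $t\ge\tau$. Proposition 3.1, with $y=\theta+\xi$, yields the first implication. Changing all signs yields the second. ■

The probability in the theorem cannot be improved, apart from the constant in the exponent. Suppose that the noise is white and Gaussian, and that $Q=Q_R(x)$ is a union of pixels. An estimator with the stated accuracy at $t=\tau$ distinguishes the two images $\pm(2A\tau/R)\mathbf 1_Q$. Since $Q$ has area at most $4R^2$, even the likelihood ratio test confuses them with probability at least $\Phi(-4A\tau/\sigma)$, where $\Phi$ is the standard normal distribution function.

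We next treat all windows at once.

**Corollary 3.4.** *Let $\xi$ be a pixel noise of level $\sigma$, let $0<L\le N$, and let*
$$\tau\ge C_1\sigma\big(\sqrt{\log N}+\log(2+L)\big),$$
*where $C_1$ is a sufficiently large absolute constant. With probability at least $1-e^{-c\tau^2/\sigma^2}$, for every bounded $\theta$, every $t\ge\tau$, almost every $x$, and every $R\in(0,L]$,*
$$\inf_{Q_R(x)}\theta-\frac{4At}{R}\ \le\ S_t(\theta+\xi)(x)\ \le\ \sup_{Q_R(x)}\theta+\frac{4At}{R}. \tag{3.2}$$

**Proof.** For each $\rho=2^k\le L$, $k\in\mathbb Z$, choose at most $C(N/\rho)^2$ points $z$ whose windows $Q_{\kappa\rho}(z)$ cover $\Omega$. We require (3.1) for all the corresponding windows $Q_\rho(z)$.

There are at most $CN^2$ such windows with $\rho\ge1$. For those with $\rho<1$, it suffices that $\max|\xi|\le a\tau/2$, because then $\|\xi\|_{Q_\rho(z)}\le a\tau$. The total failure probability is at most $CN^2e^{-c\tau^2/\sigma^2}$. The factor $CN^2$ is absorbed when $C_1$ is large.

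Given $x$ and $R$, choose $\rho\in(R/4,R/2]$ and $z$ with $x\in Q_{\kappa\rho}(z)$. Then $Q_\rho(z)\subset Q_R(x)$. Apply the implications of Theorem 3.3 with $s$ equal to the supremum and the infimum of $\theta$ over $Q_\rho(z)$. Only countably many windows are used, so the exceptional set of points $x$ is null. ■

Taking $L=N$ and $t$ a sufficiently large multiple of $\sigma\log N$, we obtain the answer to (\*):
$$|S_t(\theta+\xi)(x)-\theta(x)|\le\inf_{0<R\le N}\Big\{\operatorname*{osc}_{Q_R(x)}\theta+\frac{C\sigma\log N}{R}\Big\}.$$
Here $\sigma/R$ is the order of the standard deviation of the sample mean of white noise over a window of radius $R\ge1$.

## ■ 4 Detection and Estimation Problems Solved by the Flow.

### ■ 4.1 Two Regions in Additive Noise.

Suppose that a bounded image $\theta$ satisfies
$$\theta\ge\alpha+d/2\ \text{ on }E,\qquad\theta\le\alpha-d/2\ \text{ on }\Omega\setminus E, \tag{4.1}$$
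where $d>0$ and the threshold $\alpha$ is known. The set $E$ is as in Definition 2.2, with no assumption on its shape. Given the observation $y$, our detector is
$$\hat E_t=\{S_ty>\alpha\}.$$

**Proposition 4.1.** *Assume (4.1), and let $y=\theta+\xi$, where $\xi$ is a pixel noise of level $\sigma$. There is an absolute constant $C_2$ such that, for $t\ge C_2\sigma(\sqrt{\log N}+\log(1+\sigma/d))$,*
$$\Pr\big(\operatorname{err}(\hat E_t,E)>16At/d\big)\le e^{-ct^2/\sigma^2}.$$

**Proof.** Put $L=16At/d$. We may assume $L\le N$, since the error never exceeds $N$. We have
$$\log(2+L)\le\log(2+16At/\sigma)+\log(1+\sigma/d).$$
Thus Corollary 3.4 applies with $\tau=t$ when $C_2$ is large. If $\operatorname{dist}(x,\partial E)\ge L$, then $Q_L(x)$ lies in $E$ or in its complement. By (3.2), $S_ty(x)\ge\alpha+d/4$ in the first case, and $S_ty(x)\le\alpha-d/4$ in the second. ■

For $\sigma/d\le e^{\sqrt{\log N}}$, a stopping time of order $\sigma\sqrt{\log N}$ therefore gives an error $O((\sigma/d)\sqrt{\log N})$. This time depends on neither $E$ nor $d$. The matching lower bound uses a standard construction; see [13].

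**Proposition 4.2.** *Let the noise be white and Gaussian with variance $\sigma^2$. Suppose that $N$ is sufficiently large and $2/\sqrt{\log N}\le\sigma/d\le e^{\sqrt{\log N}}$. For every detector $\hat E$, there is a union of pixels $E$ such that, for the image $\theta=\alpha-d/2+d\mathbf 1_E$,*
$$\Pr\Big(\operatorname{err}(\hat E,E)\ge\frac{\sigma}{16d}\sqrt{\log N}\Big)\ge\frac12.$$

**Proof.** Let $r=\lfloor(\sigma/2d)\sqrt{\log N}\rfloor$, so that $1\le r\le\sqrt N$. Let $E_0$ consist of the lowest $\lfloor N/2\rfloor$ rows. Place $m=\lfloor N/r\rfloor$ disjoint pixel squares $P_k$ of side $r$ along its upper edge, and put $E_k=E_0\cup P_k$.

If $\operatorname{err}(\hat E,E_k)<r/4$, then $\hat E$ contains the central square of side $r/2$ in $P_k$, and avoids those in all the other $P_j$. Hence $\hat E$ identifies $k$.

The relative entropy of the data under $E_k$ with respect to $E_0$ is $d^2r^2/2\sigma^2\le\frac18\log N$. By Fano's inequality, the average probability of misidentifying $k$ is at least
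$$1-\frac{\frac18\log N+\log2}{\log m}\ge\frac12.$$
Finally, $r\ge(\sigma/4d)\sqrt{\log N}$. ■

### ■ 4.2 Two Arbitrary Distributions.

Suppose that the pixels are independent, with one known distribution on $E$ and another on its complement. This covers changes of variance and multiplicative speckle. Replace each observation by $1$ if its likelihood ratio exceeds one, and by $0$ otherwise. The two resulting means differ by the total variation distance between the distributions. The next proposition then applies, with $d$ equal to that distance.

**Proposition 4.3.** *Let the pixel values of $y$ be independent and lie in $[0,1]$. Suppose that $\theta=\mathbb Ey$ satisfies (4.1). There is an absolute constant $C_3$ such that, for $t\ge C_3(\sqrt{\log N}+d^{-2})$,*
$$\Pr\big(\operatorname{err}(\hat E_t,E)>8At/d\big)\le e^{-ct^2}.$$

**Proof.** Put $R=4At/d$ and $\ell=\lceil48A/(ad)\rceil$. We may assume $R\le N$. Since $d\le1$, we have $\ell\le C/d$, and $\ell\le R$ for large $C_3$. Tile $\Omega$ with pixel rectangles whose sides lie between $\ell$ and $2\ell$.

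Fix a window of radius $R$. Let $\eta$ equal $y-\theta$ on the tiles meeting it, and zero elsewhere. These tiles have total area at most $36R^2$. Their number $n$ is at most $36R^2/\ell^2\le a^2t^2/4$. Write $\eta=\eta_1+\eta_2$, where $\eta_2$ consists of the tile means.

We have $\|\eta_1\|\le6R$. By (2.4), $\langle\eta_1,v\rangle\le\lambda J(v)$ for all $v$, with $\lambda=C\ell$. Let $w(t')=S_{t'}\eta_1$. Integrating (2.1) and pairing with $w(t')$ gives
$$\|w(t')\|^2\le(\lambda+t')J(w(t')).$$
By (2.2), the product $(\lambda+t')\|w(t')\|$ is therefore non-increasing. Hence, for large $C_3$,
$$\|S_{t/2}\eta_1\|\le12R\lambda/t\le Cd^{-2}\le at/2.$$

Next, $\|\eta_2\|^2$ is a sum of $n$ independent variables $Z^2$, where $Z$ is the sum of $\eta$ over a tile divided by the square root of its area. Hoeffding's lemma gives $\mathbb Ee^{sZ}\le e^{s^2/8}$. Averaging over $s\sim\mathcal N(0,2)$ yields $\mathbb Ee^{Z^2}\le\sqrt2$. Thus
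$$\Pr(\|\eta_2\|>at/2)\le2^{n/2}e^{-a^2t^2/4}\le e^{-a^2t^2/8}.$$
Outside this event, $\|S_{t/2}\eta\|\le at$ by (2.2).

Cover $\Omega$ by at most $CN^2$ windows $Q_{\kappa R}(z)$, and take a union bound over the windows $Q_R(z)$. If $x\in Q_{\kappa R}(z)$ is at distance at least $2R$ from $\partial E$, then $Q_R(z)$ lies on one side of $\partial E$. Since $At/R=d/4$, Proposition 3.1, applied to $y$ or $-y$, shows that $x$ is classified correctly. ■

### ■ 4.3 Piecewise Smooth Images.

Fix $\beta\in(0,1]$ and $m\ge1$. Let $\Gamma\subset[0,1]^2$ be a union of at most $m$ curves, each of length at most $m$. Let $f:[0,1]^2\to[0,1]$ satisfy
$$|f(x)-f(x')|\le m\operatorname{dist}(x,x')^\beta$$
whenever the segment from $x$ to $x'$ avoids $\Gamma$. On the pixel with center $z$, let $\theta=f(z/N)$.

**Proposition 4.4.** *Let $\xi$ be a pixel noise of fixed level $\sigma$. Let $u=S_t(\theta+\xi)$ with $t=C_4\sigma\log N$, where $C_4$ is a sufficiently large absolute constant. There is $K=K(\sigma,m)$ such that, for all large $N$, with probability at least $1-e^{-c\log^2N}$,*
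$$|u(x)-\theta(x)|\le K\Big(\frac{\log N}{N}\Big)^{\frac{\beta}{\beta+1}}+K\min\Big\{1,\frac{\log N}{\operatorname{dist}(x,N\Gamma)}\Big\}$$
*throughout $\Omega$. Moreover,*
$$N^{-2}\,\mathbb E\|u-\theta\|^2\le K\Big(\frac{\log N}{N}\Big)^{\frac{2\beta}{\beta+1}}.$$

**Proof.** For large $N$ we have $2\le t\le N$. Apply Corollary 3.4 with $L=N$, and write $D=\operatorname{dist}(x,N\Gamma)$.

Taking $R=N$ bounds the error by $1+4A$, which suffices when $D\le t$. When $D>t$, take
$$R=\min\{D/2,\ N(t/N)^{1/(\beta+1)}\}\ge1.$$
The centers of the pixels meeting $Q_R(x)$ lie in the convex set $Q_D(x)$, which avoids $N\Gamma$. The oscillation of $\theta$ on $Q_R(x)$ is therefore at most $Cm(R/N)^\beta$. Now (3.2) gives the pointwise bound.

The set $\{D\le r\}$ has area at most $Cm^2Nr$. Summing over dyadic values of $D/t$ gives
$$\int_\Omega\min\{1,t/D\}^2\le Cm^2Nt.$$
Since $t/N\le(t/N)^{2\beta/(\beta+1)}$, the mean square bound holds on the event of Corollary 3.4. Off this event, use $\|u-\theta\|\le2N+\|\xi\|$ and $\mathbb E\|\xi\|^4\le C\sigma^4N^4$. By the Cauchy–Schwarz inequality, the contribution is smaller than any power of $1/N$. ■

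The minimax rate is $N^{-2\beta/(\beta+1)}$ even without edges [13]. The flow attains it up to a logarithm, with a stopping time independent of $\beta$ and $\Gamma$. For $\beta=1$ its risk is $O(N^{-1}\log N)$. On piecewise Lipschitz images, linear and median filters have rate $N^{-2/3}$, and the two-scale median filter has rate $N^{-6/7}$ under further assumptions on the edges [3].

## ■ 5 Performance Analysis.

### ■ 5.1 Arbitrary Disturbances.

We prove Proposition 3.1 in two steps. First we bound how much the exterior of a window can influence its interior in $L^2$. Then we convert an $L^2$ bound into a pointwise one. Both steps use the following lemma.

**Lemma 5.1.** *Let $\chi:\Omega\to[0,1]$ be Lipschitz, and let $p\in\partial J(u)$, $p'\in\partial J(u')$ and $k\in\mathbb R$. Put $v=(u-u')_+$ and $w=(u-k)_+$. Then*
$$\langle p-p',\chi v\rangle\ge-2\int v|\nabla\chi|, \tag{5.1}$$
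$$\langle p,\chi w\rangle\ge J(\chi w)-2\int w|\nabla\chi|. \tag{5.2}$$

**Proof.** For $f,h$ of bounded variation, the product rule gives
$$J\big((1-\chi)f+\chi h\big)\le\int(1-\chi)|Df|+\int\chi|Dh|+\int|f-h||\nabla\chi|. \tag{5.3}$$
Apply this to
$$u-\chi v=(1-\chi)u+\chi(u\wedge u'),\qquad u'+\chi v=(1-\chi)u'+\chi(u\vee u').$$
Adding, and using the inequality for $\wedge$ and $\vee$ from Section 2, we get
$$J(u-\chi v)+J(u'+\chi v)\le J(u)+J(u')+2\int v|\nabla\chi|.$$
By the definition of a subgradient, the left side is at least $J(u)+J(u')-\langle p-p',\chi v\rangle$. This proves (5.1).

Similarly, $u-\chi w=(1-\chi)u+\chi(u\wedge k)$, and the coarea formula gives $|Du|=|D(u\wedge k)|+|Dw|$. By (5.3),
$$\langle p,\chi w\rangle\ge J(u)-J(u-\chi w)\ge\int\chi|Dw|-\int w|\nabla\chi|.$$
Since $J(\chi w)\le\int\chi|Dw|+\int w|\nabla\chi|$, we obtain (5.2). ■

The next estimate is an $L^2$ analogue of the local estimate of Herrero and Pierre for fast diffusion [10].

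**Lemma 5.2.** *Let $u,u'$ be two solutions of the flow, and let $\varphi:\Omega\to[0,1]$ be Lipschitz. Then*
$$\|\varphi\,(u(t)-u'(t))_+\|\le\|\varphi\,(u(0)-u'(0))_+\|+4t\,\|\nabla\varphi\|.$$

**Proof.** Put $v=(u-u')_+$, and use (5.1) with $\chi=\varphi^2$. For almost every $t$,
$$\frac12\frac{d}{dt}\|\varphi v\|^2\le4\int v\varphi|\nabla\varphi|\le4\|\varphi v\|\,\|\nabla\varphi\|.$$
Integration gives the claim. ■

With $\varphi=1$, the lemma shows that the flow preserves order. Since the flow also commutes with adding constants, it is a contraction in the maximum norm.

The second step is a De Giorgi iteration; see [8] for this method in equations of linear growth. In the plane, $L^2$ is the scale-invariant space for the flow, and boundedness arrives only after a delay. Delayed regularization of this kind is familiar for fast diffusion [21].

**Lemma 5.3.** *There is an absolute constant $B$ with the following property. Let $u$ be a solution, and let $0<r\le N/4$, $M>0$ and $t\ge BM$. If*
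$$\|(u(t')-s)_+\|_{Q_r(x)}\le M\qquad\text{for all }t'\in[t-BM,t],$$
*then $u(t)\le s+BM/r$ on $Q_{r/2}(x)$.*

**Proof.** Put $h=BM/r$. For $n\ge0$, define
$$k_n=s+(1-2^{-n})h,\qquad r_n=\tfrac12(1+2^{-n})r,\qquad M_n=4^{-n}M,\qquad t_n=t-BM_n.$$
We show by induction that
$$\|(u(t')-k_n)_+\|_{Q_{r_n}(x)}\le M_n\qquad\text{for }t'\in[t_n,t]. \tag{5.4}$$
The case $n=0$ is the hypothesis.

Assume (5.4). Choose $\chi:\Omega\to[0,1]$ equal to one on $Q_{r_{n+1}}(x)$ and zero outside $Q_{r_n}(x)$, with $|\nabla\chi|\le2^{n+3}/r$. On $[t_n,t]$, put
$$w=(u-k_{n+1})_+,\qquad Y=\int\chi w^2.$$
Since $k_{n+1}-k_n=2^{-n-1}h$, we have $w\le2^{n+1}h^{-1}(u-k_n)_+^2$. Therefore
$$\int w|\nabla\chi|\le\frac{16\cdot4^nM_n^2}{rh}=\frac{16M_n}{B}.$$
The function $\chi w$ vanishes on at least three quarters of $\Omega$. By the Cauchy–Schwarz inequality and (2.5),
$$Y\le M_n\|\chi w\|\le C_SM_nJ(\chi w).$$
Now (5.2) yields
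$$\dot Y\le-\frac{2Y}{C_SM_n}+\frac{64M_n}{B}.$$
We have $Y(t_n)\le M_n^2$ and $t_{n+1}-t_n=\frac34BM_n$. Hence, on $[t_{n+1},t]$,
$$Y\le M_n^2\Big(e^{-3B/(2C_S)}+\frac{32C_S}{B}\Big).$$
Choose $B$ so that the factor in parentheses is at most $1/16$. Then $Y\le M_{n+1}^2$, which completes the induction. To finish, let $n\to\infty$ in (5.4) with $t'=t$. ■

**Proof of Proposition 3.1.** Let $a=1/(6B)$. For $\kappa\le1/8$, define
$$\varphi(x')=\min\Big\{1,\frac{\log_+(R/\operatorname{dist}(x,x'))}{\log(1/2\kappa)}\Big\}.$$
This function equals one on $Q_{2\kappa R}(x)$ and zero outside $Q_R(x)$. Integration over concentric squares gives
$$\|\nabla\varphi\|^2\le\frac{32}{\log(1/2\kappa)}.$$
Fix $\kappa$ so small that this bound forces $4\|\nabla\varphi\|\le a$. The choice is independent of $R$ and $N$.

Let $u(t')=S_{t'}y$ and $u'(t')=s+S_{t'}\eta$. For $t'\in[t/2,t]$, Lemma 5.2 and (2.2) give
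$$\|(u(t')-s)_+\|_{Q_{2\kappa R}(x)}\le\|\varphi\,(u(t')-u'(t'))_+\|+\|S_{t'}\eta\|\le3at.$$
Apply Lemma 5.3 with $r=2\kappa R$ and $M=3at$, for which $BM=t/2$. The proposition follows with $A=1/(4\kappa)$. ■

### ■ 5.2 Decay of Noise.

By (2.2), exponential decay follows if the energy of the solution is bounded by a multiple of its total variation. The deterministic inequality (2.5) bounds it only by the square of the variation. For noise there is a linear bound.

**Lemma 5.4.** *If $U$ is a noise of level $\sigma$, then*
$$\mathbb E\|U\|^2\le C\sigma\,\mathbb EJ(U)+C\sigma^2.$$

Following Ledoux's proof of improved Sobolev inequalities [14], we truncate $U$ at each height and average over a scale matched to that height. We then apply the Gaussian Poincaré inequality to the *truncated* function. Its variance is controlled by the area of a level set, and can be absorbed without losing a logarithm.

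**Proof.** Dividing by $\sigma$, we assume $\sigma=1$. We may also assume $\mathbb EJ(U)<\infty$. Let $b$ range over $\{2^k:k\in\mathbb Z\}$, and put
$$\mu(b)=\mathbb E\operatorname{area}\{|U|\ge b\},\qquad \Sigma=\sum_bb^2\mu(b).$$
Summing a geometric series at each point gives
$$\tfrac13\,\mathbb E\|U\|^2\le\Sigma\le\tfrac43\,\mathbb E\|U\|^2<\infty. \tag{5.5}$$

Let $T_b$ be the odd function with $T_b(s)=\min\{(s-b)_+,b\}$ for $s\ge0$. By the coarea formula,
$$\sum_bJ(T_b(U))=J(U). \tag{5.6}$$

Fix $b\ge4/N$ and put $f=T_b(U)$. Partition $\Omega$ into congruent squares $P$ of side
$$\ell=N/\lfloor Nb/4\rfloor\in[4/b,\,8/b].$$
These squares need not be unions of pixels. We have $|f|\le b$, with equality where $|U|\ge2b$. By orthogonality and (2.4),
$$b^2\operatorname{area}\{|U|\ge2b\}\le\sum_P\|f-f_P\|_P^2+\sum_P\ell^2f_P^2\le CJ(f)+\sum_P\ell^2f_P^2. \tag{5.7}$$
In the last step we used $\|f-f_P\|_P^2\le2b\int_P|f-f_P|$ and $b\ell\le8$.

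Consider $G=\ell f_P=\ell^{-1}\int_PT_b(U)$ as a function of the Gaussian vector $g$. It is odd, so its mean is zero. The function $T_b$ is $1$-Lipschitz and vanishes on $[-b,b]$. By the Cauchy–Schwarz inequality,
$$|G(g')-G(g)|^2\le\ell^{-2}\,\|U(g')-U(g)\|^2\,\operatorname{area}\big(P\cap\{|U(g)|\vee|U(g')|\ge b\}\big).$$
As $g'\to g$, we have $U(g')\to U(g)$ in measure, so the last area tends to that of $P\cap\{|U(g)|\ge b\}$. At every point where $G$ is differentiable, it follows that
$$\sum_k(\partial_kG)^2\le\ell^{-2}\operatorname{area}\big(P\cap\{|U|\ge b\}\big).$$
Apply (2.6) and sum over the squares:
$$\mathbb E\sum_P\ell^2f_P^2\le\ell^{-2}\mu(b)\le\tfrac1{16}b^2\mu(b).$$
Thus (5.7) gives
$$b^2\mu(2b)\le C\,\mathbb EJ(T_b(U))+\tfrac1{16}b^2\mu(b)\qquad(b\ge4/N).$$

Since $\mu\le N^2$, the terms $b^2\mu(2b)$ with $b<4/N$ sum to at most $22$. The sum of $b^2\mu(2b)$ over all $b$ is $\Sigma/4$. By (5.6),
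$$\tfrac14\Sigma\le C\,\mathbb EJ(U)+\tfrac1{16}\Sigma+22.$$
Together with (5.5), this proves the lemma. ■

**Proof of Proposition 3.2.** Let $V(t)=\mathbb E\|S_t\eta\|^2$. By (2.2) and Tonelli's theorem, $V$ is absolutely continuous and $\dot V=-2\,\mathbb EJ(S_t\eta)$ almost everywhere. For each $t$, the function $S_t\eta$ is again a noise of level $\sigma$. Lemma 5.4 therefore gives
$$\dot V\le-\frac{c}{\sigma}\,(V-C\sigma^2).$$
Integrating this inequality proves the proposition. ■

## ■ 6 Comparison with Total Variation Minimization.

In one dimension, the good performance of the flow is explained by its equality with a minimizer. We now show that, in two dimensions, the two estimators need not even have the same rate. The flow blurs an edge slightly while the noise is being removed, and never repairs the damage.

**Proposition 6.1.** *Let $N$ be even. Let $\theta$ equal $d$ on the left half of $\Omega$ and zero on the right half. Let $\xi$ be white Gaussian noise of variance $\sigma^2$, and suppose that $d\ge30\sigma\sqrt{\log N}$. For the grid flow (2.3), with probability tending to one as $N\to\infty$,*
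$$\inf_{t\ge0}\|S_t(\theta+\xi)-\theta\|^2\ge\frac{\sigma^2N}{1600}.$$

**Proof.** Let $I$ be the first column of the right half. With probability tending to one, all of the following hold:

- $\max|\xi|\le d/10$ and $\|\xi\|\ge0.9\sigma N$;
- $\sum_{i\in I}\xi_i\ge-\sigma N/40$;
- at least $N/5$ pixels of $I$ have a right neighbor whose noise value exceeds theirs by more than $\sigma$.

The last item follows from $\Phi(-1/\sqrt2)>1/5$. We work on this event, write $u(t)=S_t(\theta+\xi)$, and consider three ranges of time.

For $t\le\sigma/8$, the bound $|\dot u_i|\le4$ gives $\|u(t)-\theta\|\ge0.4\sigma N$.

The noiseless solution $S_t\theta$ equals $d-2t/N$ on the left half and $2t/N$ on the right half until $t=dN/4$, and is constant afterwards. By contraction in the maximum norm, $u(t)$ differs from it by at most $d/10$. Hence, for $t\ge dN/8$, every pixel has error at least $d/4-d/10\ge\sigma$.

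For $t\le dN/8$, the same comparison shows that each pixel of $I$ lies strictly below its left neighbor. Sum (2.3) over $I$. The vertical terms cancel, and each row contributes $1+z\ge0$, where $z$ is the term from the right neighbor. In at least $N/5$ rows, $z=1$ throughout $[0,\sigma/8]$. Therefore, for $\sigma/8\le t\le dN/8$,
$$\sum_{i\in I}u_i(t)\ge-\frac{\sigma N}{40}+2\cdot\frac N5\cdot\frac\sigma8=\frac{\sigma N}{40}.$$
Since $\theta=0$ on $I$, the Cauchy–Schwarz inequality completes the proof. ■

For the same image, least squares over pixel images subject to the ideal constraint $J(u)\le J(\theta)$ has expected squared error $O(\sigma^2N^{1/2}(\log N)^C)$, uniformly in $d$ [7]. The flow is thus worse by a factor of $N^{1/2-o(1)}$, whatever stopping rule is used.

One question about Theorem 3.3 remains open: we have not shown that the waiting time $\sigma\log R$ is sharp. Proposition 3.2, (2.2) and the Sobolev–Poincaré inequality show that white Gaussian noise is flattened completely by a time $T$ of order at most $\sigma\log N$, with high probability. Conversely, integrating (2.1) gives $\langle\xi-\xi_\Omega,\mathbf 1_F\rangle\le TJ(\mathbf 1_F)$ for every set of pixels $F$. Ding and Wirth [9] proved that the largest ratio of the noise sum over a connected set to its perimeter has mean of order $\sigma(\log N)^{3/4}$. The mean of $T$ is therefore at least of that order. We have not determined the true exponent between $3/4$ and $1$.
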